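# Scheduling Multi-Phase Jobs over Many Server Pools: Randomization Reduces the Extra Capacity from Linear to Polylogarithmic

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jobs arrive online at $K$ pools of divisible servers. Each job passes through an arbitrary sequence of phases, and its speed in a phase is a concave function of its shares of the pools. The scheduler minimizes weighted flow time. It sees each job's current speed function and knows some positive lower bound on job durations, but it sees neither sizes nor later phases. We give a randomized algorithm that is $O(1)$-competitive against an oblivious adversary when every pool is enlarged by a factor $O(\log^2K)$. Every deterministic algorithm needs a factor $\Omega(K)$ for a constant ratio. If each phase uses the pools in fixed proportions, a factor $O(\log K)$ gives ratio $O(\log^2K)$, and every polylogarithmic ratio requires a factor $\Omega(\log K/\log\log K)$. Without augmentation, for sublinear phases with a fixed speed-up exponent $\alpha>1$, we obtain ratio $O((\log K)^{2/(\alpha-1)})$, whereas deterministic algorithms have ratio $\Omega((K/\log K)^{1/(\alpha-1)})$.

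## I. Introduction

The phases of a data center job differ in how many servers they can use, and also in which servers they need. A job may read from storage, compute on processors, exchange data over a network and continue on accelerators. The scheduler typically knows what a job needs now, but not for how long, or what it will need next.

Vaze [1] studied this kind of information for one pool of identical servers. Jobs alternate between elastic phases, with speed $k^{1/\alpha}$ on $k$ servers, and in-elastic phases, whose speed is capped at one. He obtained a competitive ratio that does not depend on the number of jobs, their sizes or the number of phases.

We ask what such a guarantee costs with $K$ pools. Giving each job the same share of every pool reduces the problem to one pool, but loses a factor $K$ in speed. This loss is hard to avoid, because all jobs may move to the same pool at the same moment and leave the others idle. We show that it is unavoidable for deterministic algorithms with a constant ratio, and that randomization reduces it exponentially.

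### A. Prior Work

*1) Single Phase:* Without job sizes, a constant ratio for flow time requires augmentation even on one machine [3], and speed $1+\epsilon$ suffices there [4]. Im, Kulkarni and Munagala [5] introduced polytope scheduling, in which a job uses $K$ resources in proportions that are announced on arrival and never change.

The closest work to ours is by Jäger, Lindermayr and Zondervan [6]. For polytope scheduling they give a deterministic $O(\log K)$-speed $4$-competitive algorithm. They also show that a constant ratio requires speed $\Omega(\sqrt{\log K})$, and speed $\Omega(\log n/\log\log n)$ in terms of the number $n$ of jobs. By Theorem 4 below, their upper bound has no deterministic extension to jobs whose requirements change.

*2) Multiple Phases:* For one pool, Edmonds [7] and Edmonds and Pruhs [8] handle arbitrary speed-up curves with speeds $2+\epsilon$ and $1+\epsilon$, respectively. Sublinear phases need no augmentation [7], [1]. Berg et al. [2] study phase-aware policies in a stochastic model.

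For $K$ kinds of processors, He, Sun and Hsu [9] show that the best deterministic non-clairvoyant ratio for makespan is essentially $K+1$. In networks, logarithmic extra bandwidth gives competitive flow time when each transfer is fully known on arrival [10], [11]. When later requirements are hidden, we know of no earlier constant ratio for flow time with augmentation sublinear in $K$.

### B. Contributions

The table gives the results for the model of Section II. Upper bounds allow arbitrary weights and hold against an oblivious adversary. Lower bounds use unit weights.

| | Capacity factor for a constant ratio | Ratio without augmentation, $\alpha$-sublinear phases |
|---|---|---|
| Deterministic lower bound | $\Omega(K)$ | $\Omega_\alpha\big((K/\log K)^{1/(\alpha-1)}\big)$ |
| Randomized algorithm TOLL | $O(\log^2K)$ | $O_\alpha\big((\log K)^{2/(\alpha-1)}\big)$ |
| Randomized lower bound | $\Omega(\log K/\log\log K)$ | $\Omega_\alpha\big((\log K/\log\log K)^{1/(\alpha-1)}\big)$ |

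TOLL allows pools to complement or to substitute for each other. It therefore covers preemptive job shops with unknown routes, and multi-phase jobs on unrelated machines. For phases with fixed proportions, a second algorithm, SCOUT, has ratio $O(\log^2K)$ with capacity $O(\log K)$. Among algorithms with a polylogarithmic ratio, this capacity is optimal up to a factor $O(\log\log K)$.

Several ingredients are borrowed: random starting delays [12], exponential prices with admission control [13], priority by arrival rank [8], the "be the leader" inequality [14], and learning prices from geometrically growing samples [15]. We also use the covering argument behind the Hardy–Littlewood maximal inequality. The new steps show that a random delay keeps its effect when a job adapts its unknown trajectory to prices, and they remove all dependence on the number of jobs and on the range of sizes.

## II. System Model

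There are $K\ge2$ pools, each a divisible resource of size $1$. Job $j$ arrives at time $a_j$ and has weight $w_j>0$. There are finitely many jobs, indexed in order of arrival.

A job is a finite sequence of phases. A phase has a size and a *speed function* $\Gamma:[0,1]^K\to[0,\infty)$, which is continuous, concave and nondecreasing, with $\Gamma(0)=0$ and $\Gamma(\mathbf 1)>0$. A job that holds the vector of shares $x_j(t)\in[0,1]^K$ advances at speed $\Gamma(x_j(t))$. A schedule is feasible if $\sum_jx_j(t)\le\mathbf 1$ at all times. Reallocation is free, and a job can be run at any lower speed by shrinking its allocation. With completion times $d_j$, the objective is
$$F=\sum_j w_j(d_j-a_j).$$

Two classes of phases will be singled out.

- A phase has *fixed proportions* if $\Gamma(x)=P(\min_{i:\xi_i>0}x_i/\xi_i)$, where $P$ is concave and $\xi\ge0$ satisfies $\max_i\xi_i=1$.
- A phase is *$\alpha$-sublinear*, for $\alpha>1$, if $\Gamma(\lambda x)\ge\lambda^{1/\alpha}\Gamma(x)$ for all $x$ and all $\lambda\in[0,1]$.

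On a pool $i$ of $N_i$ servers, the two phases of [1] are $(N_ix_i)^{1/\alpha}$ and $\min\{1,(N_ix_i)^{1/\alpha}\}$. They belong to both classes. An operation of a preemptive job shop is $\Gamma(x)=x_i$. A sequential phase on unrelated machines with speeds $u_i$ is $\Gamma(x)=\max\{\langle u,z\rangle:0\le z\le x,\ \sum_iz_i\le1\}$.

All online algorithms in this paper are *semi non-clairvoyant*. They see arrivals, weights, completions and the current speed function of every job, but no sizes and no later phases. We assume that a positive lower bound is known on the time that a job takes with allocation $\mathbf 1$, and we use it as the unit of time. No guarantee depends on how tight this bound is.

## III. Metric

An algorithm has *capacity* $s\ge1$ if it may use $\sum_jx_j(t)\le s\mathbf 1$, still with every $x_j(t)\le\mathbf 1$. It has *speed* $s\ge1$ if its schedule is feasible and jobs advance at speed $s\Gamma$. Since $s\Gamma(x/s)\ge\Gamma(x)$, speed $s$ can simulate capacity $s$. We state upper bounds for capacity and lower bounds for speed, so all of them hold for both.

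An algorithm is $\mu$-competitive, with $\mu\ge1$, if $\mathbb E F\le\mu\,\mathsf{OPT}$ on every fixed instance. Here $\mathsf{OPT}$ is the offline optimum without augmentation.

Our algorithms compete with a relaxation of $\mathsf{OPT}$. A *plan* gives each job its own execution, with allocations in $[0,1]^K$ and with idling allowed. Let $F_j^*\ge1$ be the duration of this execution and $W_j^*=\int x_j\,dt$ its consumption vector. For every time interval $I$, a plan must satisfy
$$\sum_{j:\ [a_j,\,a_j+F_j^*]\subseteq I}W_j^*\ \le\ |I|\,\mathbf 1. \tag{1}$$
Its cost is $F^*=\sum_jw_jF_j^*$. Every feasible schedule is a plan of the same cost.

## IV. Algorithm TOLL

The algorithm divides the jobs among queues, and schedules each queue by a local rule.

**Requests and queues.** There is a queue for every integer $g$. Each queue has its own clock, which never runs faster than real time. For $\tau\in\{1,2,4,\dots\}$, an *epoch* of length $\tau$ is an interval $[n\tau,(n+1)\tau)$ of clock readings, with $n$ an integer.

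A job idles for one time unit after it arrives. It then makes *requests* of lengths $1,2,4,\dots$, one at a time, and each request is given an epoch. A job is *open* from its arrival until the end of the epoch in which it completes.

When job $j$ makes a request, let $\rho$ be the total weight of the open jobs with index at most $j$. The request joins queue $g=\lceil\log_2\rho\rceil$. It is given the first epoch of its length that begins strictly after the current reading, and it is *pending* until that epoch ends. If the job is then incomplete, the request has *failed*, and the next one is made at once.

The requests pending in queue $g$ have total weight at most $m=2^g$. Indeed, when the one with the largest job index was made, the jobs of all the others were counted in its $\rho$.

**Clocks.** The local rule runs each request within its epoch. It treats the reading $v$ as time and ignores the sizes of the pools. Let $L_i(v)$ be the total share of pool $i$ that it allocates, and let $\Lambda(v)=\max_iL_i(v)$. The rule comes with a parameter $\sigma$.

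Among the queues with pending requests, the $13$ with the largest indices run. All other clocks are stopped. A running clock advances at rate $\min\{1,2^{12}\sigma/\Lambda(v)\}$. Real allocations and speeds are the local ones multiplied by this rate, which concavity permits. Thus the algorithm needs capacity $13\cdot2^{12}\sigma$.

**Local rule.** Put
$$T=2^{18}(1+3\ln K),\qquad \sigma=T(2+\ln K),\qquad \psi(\ell)=\frac mT\min\Big\{\frac{e^{\ell/T}}K,\,1\Big\}.$$
Order the requests of the queue by decreasing length, breaking ties by job index. Consider a request $r$ with weight $w$ and epoch $[v_0,v_0+\tau)$. Let $L_i^r(v)$ be the share of pool $i$ allocated to the requests that precede it. Its *toll* and its *price* are the vectors
$$q_i^r(v)=\psi\big(L_i^r(v)\big),\qquad \pi^r(v)=\frac1\tau\int_{v_0}^vq^r(v')\,dv'.$$
Let $\Gamma_y$ be the job's speed function after $y$ units of work, and define
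$$c_y(\pi)=\min_{x:\,\Gamma_y(x)>0}\frac{w+\langle\pi,x\rangle}{\Gamma_y(x)}. \tag{2}$$

1. The job starts at a uniformly random reading in the first half of the epoch.
2. At reading $v$ and progress $y$, let $x$ be the lexicographically first minimizer in (2) for $\pi=\pi^r(v)$. The job is allocated $\frac{w}{w+\langle\pi,x\rangle}\,x$ and runs at speed $w/c_y(\pi)$. By concavity, the allocation supports this speed.
3. The job pays at a rate equal to the inner product of $q^r(v)$ and its allocation. It stops when it completes, when the epoch ends, or when it has paid $w\tau$.

**Theorem 1.** *For arbitrary weights, arrivals and phases in the model of Section II, TOLL uses capacity $O(\log^2K)$ and is $522$-competitive.*

To dispense with augmentation, let $s$ be this capacity. Run TOLL on the speed functions $x\mapsto\Gamma(x/s)$, and divide all its allocations by $s$. We call this the *scaled* algorithm.

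**Corollary 2.** *If all phases are $\alpha$-sublinear, scaled TOLL is feasible and has competitive ratio $(C\log^2K)^{1/(\alpha-1)}\cdot 522$, where $C$ is an absolute constant. It does not need to know $\alpha$.*

Both statements are proved in Appendix A. We have not optimized the constants, and those in the capacity are large.

*Discussion:* A random start spreads a job's demand over its epoch, whatever its route is. Adaptive scheduling can undo this, since jobs that wait at a congested pool leave it together. TOLL prevents this by making the speed depend on a price that only rises. Two possible starts of the same job then never move closer together. The choice of pools may still change abruptly, but minimizing (2) bounds the expected payment by twice the job's cost at the final price. The budgets control the load, and randomness is needed only to show that an inexpensive job rarely exhausts its budget.

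## V. Phases with Fixed Proportions

With fixed proportions, raising prices cannot increase a job's consumption of any pool. A sample of jobs therefore gives a conservative forecast of the load that later jobs will cause.

### A. Algorithm SCOUT

Requests, queues and clocks are as in Section IV. Let $\beta=2^{19}$, and let $R$ be the smallest power of two, at least $2$, with $R\ge1+18\ln(\beta KR^2)$. Thus $R=\Theta(\log K)$. Put
$$H=R^2,\qquad S=\beta R,\qquad Q=\beta HK,\qquad \pi_0=m/Q,\qquad \sigma=32S.$$

**Rounds.** For an epoch $E$ of length $\tau$, let $\delta=\tau/(4H)$. Its first half is divided into rounds $1,\dots,H$ of length $2\delta$. Its second half is round $H+1$.

At the start of round $k\le H$, each request of $E$ that has not been chosen yet is chosen with probability $h_k=H^{-1}e^{-(H-k)/R}$. A chosen job starts uniformly in the first $\delta$ units of the round. In round $H+1$ all remaining jobs are chosen, and each starts uniformly in the first $H\delta$ units. Set $h_{H+1}=1/H$. All draws are independent. A job runs for $\delta$ units, or until it completes.

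**Prices and speeds.** A round of $E$ has a fixed price vector $\pi$. It equals $\pi_0\mathbf 1$ plus the increments of all rounds that ended by its start and belong to epochs containing $E$, including $E$ itself.

A running job with weight $w$ and proportions $\xi$ is allocated $z\xi$, where $z=\min\{1,w/\langle\pi,\xi\rangle\}$. If round $k\le H$ consumes $\delta Y_i$ of pool $i$, its *increment* for that pool is $\pi_iY_i/S$. Round $H+1$ has no increment.

**Theorem 3.** *If all phases have fixed proportions, SCOUT uses capacity $O(\log K)$ and is $O(\log^2K)$-competitive. If they are also $\alpha$-sublinear, scaled SCOUT is feasible and has ratio $O_\alpha\big((\log K)^{2+1/(\alpha-1)}\big)$.*

The proof is in Appendix A.

## VI. Lower Bounds

Both bounds use unit weights and an exponent $p\in(0,1]$. The phases are linear when $p=1$, and $\alpha$-sublinear when $p=1/\alpha$.

**Theorem 4.** *Suppose a deterministic algorithm with speed $s$ is $\mu$-competitive on instances in which every phase has the form $\Gamma(x)=x_i^p$. Then*
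$$s\,(2\mu)^{1-p}\,\big(\log_2(2+4\mu)\big)^p\ \ge\ K^p/32 .$$
*In particular, $s\log(2\mu)=\Omega(K)$ if $p=1$. If $p=1/\alpha<1$ and $s=1$, then $\mu=\Omega_\alpha\big((K/\log K)^{1/(\alpha-1)}\big)$.*

*Remark:* At the capacity of Theorem 1, every deterministic algorithm therefore has ratio $2^{\Omega(K/\log^2K)}$, even for job shops.

**Theorem 5.** *Suppose a randomized algorithm with speed $s$ is $\mu$-competitive on instances in which each job has at most two phases, each of the form $\Gamma(x)=(\min_{i\in X}x_i)^p$ for a set $X$ of pools. If $p=1$, then $s\log(2s\mu)=\Omega(\log K)$. If $p=1/\alpha<1$ and $s=1$, then $\mu=\Omega_\alpha\big((\log K/\log\log K)^{1/(\alpha-1)}\big)$.*

The proofs are in Appendices E and F.

## VII. Conclusions

When jobs move unpredictably among $K$ pools, seeing the current phase does not spare a deterministic scheduler a linear amount of augmentation for a constant ratio. With random starts, polylogarithmic augmentation suffices for all concave speed functions. The same exponential separation appears in the competitive ratio for sublinear phases without augmentation.

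Two questions remain. The capacity needed for a constant ratio lies between $\log K/\log\log K$ and $\log^2K$, up to constant factors. Also, Theorem 5 uses phases that hold several pools at once. It does not exclude a randomized ratio independent of $K$ when every phase is an elastic or in-elastic phase on a single pool.

## Appendix A: Proofs of Theorem 1, Corollary 2 and Theorem 3

Fix an instance, a plan and a number $\kappa\ge1$. For a given queue, let $B$ be the union of the epochs that are given to requests. The analysis attaches a vector $\pi^r\ge0$ to each request $r$, whose epoch we denote by $E_r$. Define
$$\Pi_i(v)=\max\{\pi_i^r:v\in E_r\}\quad(v\in B),\qquad \Pi_i(v)=0\quad(v\notin B).$$
A request of job $j$ with length $\tau$ is *cheap* if
$$w_jF_j^*+\langle\pi^r,W_j^*\rangle\le w_j\tau/\kappa. \tag{3}$$
A local rule with parameter $\sigma$ is *$\kappa$-good* if it has the following properties.

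- **(G0)** Requests above some length, which may depend on the instance, never fail.
- **(G1)** In each queue, $\mathbb E\int\Lambda\,dv\le\sigma\,\mathbb E|B|$.
- **(G2)** In each queue, $\mathbb E\sum_i\int\Pi_i\,dv\le2^{-15}\kappa^{-1}m\,\mathbb E|B|$.
- **(G3)** Given that a job makes a request of length $\tau$, the probability that this request is cheap and fails is at most $1/4$.

**Lemma 1.** *With a $\kappa$-good local rule, $\mathbb EF\le(10+64\kappa)F^*$.*

**Lemma 2.** *The local rule of TOLL is $8$-good.*

**Lemma 3.** *For phases with fixed proportions, the local rule of SCOUT is $4H$-good.*

The lemmas are proved in Appendices B–D. They give Theorem 1 and the first claim of Theorem 3, against every plan.

For a scaled algorithm, write $\tilde\Gamma(x)=\Gamma(x/s)$. These functions satisfy the assumptions of Section II and inherit fixed proportions. Put $c=s^{1/(\alpha-1)}$, so that $cs=c^\alpha$. Sublinearity gives
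$$\tilde\Gamma(x/c)\ge(cs)^{-1/\alpha}\,\Gamma(x)=\Gamma(x)/c.$$
Take any feasible schedule for the original instance. Slow each job's execution by the factor $c$ and divide its allocations by $c$. This is a valid execution under $\tilde\Gamma$, and it consumes no more than before. Longer durations only weaken (1). We obtain a plan for $\tilde\Gamma$ that costs $c$ times as much as the schedule. Thus scaling multiplies the ratio by at most $s^{1/(\alpha-1)}$, which proves the remaining claims. ∎

Appendices C and D use one consequence of the weight limit. The requests whose epochs contain a given reading are pending together, so in each queue
$$\sum_rw_r|E_r|\le m|B|, \tag{4}$$
where $w_r$ is the weight of the job that made $r$.

## Appendix B: Proof of Lemma 1

Let $\omega(t)$ be the weight of the open jobs, and let $\hat F=\int\omega\,dt\ge F$. By (G0), the total length of all requests is bounded. Also, $\Lambda$ is at most the number of jobs, so running clocks have rates bounded away from zero. Hence $\hat F$ is a bounded random variable.

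We use the following *covering fact*. Every finite family of closed intervals has a disjoint subfamily whose total length is at least half the measure of the family's union. To see this, sort a minimal subcover and take either its odd or its even members.

*Step 1: busy time.* Let $B_g^+\supseteq B_g$ be the set of readings at which queue $g$ has a pending request. Consider a request of length $\tau$ that joins this queue at time $t$ and reading $v$. It is pending only at readings in $[v-\tau,v+2\tau]$.

Its job has been open for at least $1+(1+2+\dots+\tau/2)=\tau$ time units, and so have all the jobs counted in its $\rho$. Therefore $\omega>2^{g-1}$ on $[t-\tau,t]$. During this time the clock stays within $[v-\tau,v]$. Hence requests with disjoint intervals $[v-\tau,v+2\tau]$ have disjoint intervals $[t-\tau,t]$.

The covering fact gives $|B_g^+|\le6\,|\{t:\omega(t)>2^{g-1}\}|$. Since $\sum_{g:\,2^{g-1}<\omega}2^g\le4\omega$, we obtain
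$$\sum_g2^g|B_g^+|\le24\hat F. \tag{5}$$

*Step 2: lost time.* Let $D_j$ be the real time for which job $j$ has a pending request, minus the clock time for which it has one. Put
$$D=\sum_jw_jD_j,\qquad Z=\frac1{2^{12}\sigma}\sum_g2^g\int\Lambda_g\,dv.$$
A running clock needs real time $\max\{1,\Lambda_g/(2^{12}\sigma)\}\,dv$ to advance by $dv$. Thus running queues contribute at most $Z$ to $D$.

Let $g(t)$ be the largest index of a queue with a pending request. The stopped queues hold weight at most $2^{g(t)-12}$. Queue $g(t)$ is running, so $\int2^{g(t)}dt\le\sum_g2^g|B_g^+|+Z$. By (5), $D\le Z+2^{-12}(24\hat F+Z)$. By (G1) and (5), $\mathbb EZ\le24\cdot2^{-12}\,\mathbb E\hat F$. Consequently
$$\mathbb ED\le\mathbb E\hat F/80. \tag{6}$$

*Step 3: cheap requests.* Let $A=\sum_rw_r|E_r|$, summed over all queues. A request is pending for at most twice its length in clock time, and $\sum_jw_j\le F^*$. Hence $\hat F\le F^*+2A+D$.

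Let $\tau_j$ be the length of the last request of job $j$ that is not cheap, or $0$ if there is none. Put $U=\sum_jw_j\tau_j$. The requests that are not cheap contribute at most $2U$ to $A$. Every request other than a job's first follows a failed request of half its length. So (G3) gives
$$\mathbb EA\le F^*+2\big(\tfrac14\mathbb EA+2\,\mathbb EU\big).$$
It follows that
$$\mathbb E\hat F\le5F^*+16\,\mathbb EU+\mathbb ED. \tag{7}$$

*Step 4: the other requests.* Jobs with $\tau_j\le2\kappa F_j^*$ or $\tau_j\le D_j$ contribute at most $2\kappa F^*+D$ to $U$. Let $J$ be the set of the remaining jobs, and let $r(j)$ be the request of length $\tau_j$. Since (3) fails,
$$w_j\tau_j\le2\kappa\,\langle\pi^{r(j)},W_j^*\rangle\qquad(j\in J).$$
Let $I_j$ be the closed real-time interval from $a_j$ to the end of $r(j)$. Its length is at least $\tau_j>F_j^*$, and at most $1+2(2\tau_j-1)+D_j\le5\tau_j$.

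Fix a queue, a pool $i$ and $\lambda>0$. Consider the jobs $j\in J$ for which $r(j)$ is in this queue and $\pi_i^{r(j)}>\lambda$. Their epochs lie in $\{\Pi_i>\lambda\}$, and jobs with disjoint intervals $I_j$ have disjoint epochs. By the covering fact, their intervals $I_j$ have a union of measure at most $10|\{\Pi_i>\lambda\}|$. Applying (1) to each component of this union gives
$$\sum_jW_{j,i}^*\le10\,|\{\Pi_i>\lambda\}|,$$
where the sum is over these jobs.

Integrate over $\lambda$, and sum over pools and queues. With (G2) and (5), this yields
$$\mathbb E\sum_{j\in J}w_j\tau_j\le20\cdot2^{-15}\cdot24\;\mathbb E\hat F.$$
Substituting in (7) and using (6),
$$\mathbb E\hat F\le(5+32\kappa)F^*+\Big(\frac{17}{80}+\frac{7680}{2^{15}}\Big)\mathbb E\hat F.$$
The last coefficient is less than $1/2$. ∎

## Appendix C: Proof of Lemma 2

Attach to request $r$ its final price $\pi^r=\pi^r(v_0+\tau)$.

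*(G0).* Tolls and prices are at most $m/T$ in each coordinate, and $m\le2\sum_jw_j$. Thus the time and the payment needed to complete a job are bounded independently of $\tau$. The time and the budget available grow linearly in $\tau$.

*(G1).* Let $\Psi(\ell)=\int_0^\ell\psi$. For $0\le x\le1$ we have $\Psi(\ell+x)-\Psi(\ell)\le2\psi(\ell)x$. Add the requests in order, and use their budgets and (4). This gives
$$\sum_i\int\Psi(L_i(v))\,dv\le2\sum_rw_r|E_r|\le2m|B|. \tag{8}$$
Since $\Psi(\ell)\ge\frac mT(\ell-T\ln K)$, we have $\Lambda\le T\ln K+\frac Tm\sum_i\Psi(L_i)$. Integrating over $B$ proves (G1).

*(G2).* Let $f_i=\psi(L_i)$ on $B$, and $f_i=0$ elsewhere. From $\psi'\le\psi/T$ we get $\psi\le m/(TK)+\Psi/T$. Hence (8) gives $\sum_i\int f_i\le3m|B|/T$.

The price $\pi_i^r$ is at most the average of $f_i$ over $E_r$, which is at most $m/T$. Epochs are nested or disjoint. So $\{\Pi_i>\lambda\}$ is a disjoint union of epochs on which $f_i$ has average above $\lambda$. Its measure is therefore at most $\min\{|B|,\lambda^{-1}\int f_i\}$. Use the first bound for $\lambda\le m/(TK)$ and the second for $m/(TK)<\lambda\le m/T$. Then
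$$\sum_i\int\Pi_i\le\frac{m|B|}T+\ln K\sum_i\int f_i\le\frac{1+3\ln K}T\,m|B|=2^{-18}m|B|.$$

*(G3).* Condition on the history until the clock reaches $v_0$, and on the starts of the requests that precede $r$ and whose epochs meet $E_r$. These epochs contain $E_r$, so all these requests have already been made. Their local schedules depend only on each other. The conditioning therefore fixes the job's remaining work and the function $q^r$ on all of $E_r$. It also fixes whether $r$ is cheap, while the start $u$ of $r$ remains uniform.

Suppose that $r$ is cheap. By (2), $c_y(\pi^r)\Gamma_y(x)\le w+\langle\pi^r,x\rangle$ for every $x$. Integrating along the job's execution in the plan gives
$$\mathcal C:=\int c_y(\pi^r)\,dy\le wF_j^*+\langle\pi^r,W_j^*\rangle\le w\tau/8, \tag{9}$$
where $y$ ranges over the remaining work.

Consider the run with the budget ignored. Since $\pi^r(v)\le\pi^r$, it lasts at most $\mathcal C/w\le\tau/8$, so the job completes within the epoch. Let $v_u(y)$ be the reading at which it reaches progress $y$. Then
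$$\partial_yv_u(y)=c_y\big(\pi^r(v_u(y))\big)/w.$$
The right side is nondecreasing in $v_u(y)$. Hence, for $u'>u$, the difference $v_{u'}(y)-v_u(y)$ is nondecreasing in $y$ and is at least $u'-u$. It follows that $v_u(y)$ has density at most $2/\tau$ for every fixed $y$.

Let $b_y(v)=x/\Gamma_y(x)$, where $x$ is the minimizer used at reading $v$ and progress $y$. This is the consumption per unit of work. Put $\phi_y(v)=c_y(\pi^r(v))$, a nondecreasing function of $v$. Using the same $x$ in (2) at the earlier reading $v-h$ gives
$$\phi_y(v)-\phi_y(v-h)\ge\langle b_y(v),\pi^r(v)-\pi^r(v-h)\rangle.$$
Thus $\phi_y'(v)\ge\langle b_y(v),q^r(v)\rangle/\tau$ almost everywhere. The expected payment is
$$\int\mathbb E\big\langle b_y(v_u(y)),q^r(v_u(y))\big\rangle\,dy\le\int\frac2\tau\int_{E_r}\langle b_y(v),q^r(v)\rangle\,dv\,dy\le2\int\!\!\int_{E_r}\phi_y'(v)\,dv\,dy\le2\mathcal C.$$
By (9), this is at most $w\tau/4$. The request can fail only if the payment reaches $w\tau$. By Markov's inequality, this has probability at most $1/4$. ∎

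## Appendix D: Proof of Lemma 3

Attach to each request the price of round $H+1$ of its epoch. Prices do not decrease within an epoch, so this vector dominates the price at which the request runs.

A running job satisfies $\langle\pi,z\xi\rangle\le w$. Hence the coordinates of a round's increment sum to at most $1/S$ times the weight chosen in that round. The epochs containing a given reading hold weight at most $m$. So every coordinate of a round's price, even after its own increment is added, is at most $\pi_0+m/S\le Q\pi_0$. Also, a job holds at most $w/\pi_0$ of any pool, so $\Lambda\le Q$.

*(G0) and (G3).* We claim that $w/P(z)\le(w+\langle\pi,x\rangle)/\Gamma(x)$ whenever $\Gamma(x)>0$. Put $z^*=\min_{i:\xi_i>0}x_i/\xi_i$, which is at most $1$. If $z^*\le z$, the claim follows from monotonicity. Otherwise $z<1$, so $w=z\langle\pi,\xi\rangle$, and concavity gives
$$\frac w{P(z)}\le\frac{z^*\langle\pi,\xi\rangle}{P(z^*)}\le\frac{\langle\pi,x\rangle}{\Gamma(x)}.$$
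Integrating as in (9), a cheap request needs time at most $\tau/(4H)=\delta$, so it never fails. Prices are bounded, so all sufficiently long requests are cheap.

*(G2).* On $B$, the vector $\Pi(v)$ is at most $\pi_0\mathbf 1$ plus all increments of the epochs containing $v$. A request is chosen in the first half of its epoch with probability at most $\sum_{k\le H}h_k\le2R/H$. By (4),
$$\mathbb E\sum_i\int\Pi_i\le\Big(K\pi_0+\frac{2Rm}{HS}\Big)\mathbb E|B|=\frac{3m}{\beta H}\,\mathbb E|B|\le\frac{2^{-15}m}{4H}\,\mathbb E|B|.$$

*(G1).* It suffices to show that $\mathbb E\Lambda(v)\le32S\Pr[v\in B]$ for each fixed $v$. On the event $v\in B$, consider the longest epoch that contains $v$ and has a request. Its identity is determined when the clock reaches its start, before any draws at that reading. Condition on the history up to that moment. Below, $E$ ranges over this epoch and the shorter epochs containing $v$. We expose the draws of their rounds in order of starting reading.

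Fix a pool $i$. For a job $j$ of epoch $E$, let $W_j(\pi)$ be the amount of pool $i$ that its run would consume at price $\pi$. Raising $\pi$ lowers $z$ in every phase. This shortens the part of the job covered in time $\delta$, and lowers the consumption $\xi_iz/P(z)$ per unit of work. Hence $W_j$ is nonincreasing.

For round $k$ of $E$, with price $\pi$, put
$$\nu_{E,k}=\frac{h_k}\delta\sum_{j\text{ not chosen before round }k}W_j(\pi).$$
This number is determined before the draws of the round. Prices rise and the set of unchosen jobs shrinks, so
$$\nu_{E,k'}\ge e^{-(k-k')/R}\,\nu_{E,k}\qquad(k'\le k). \tag{10}$$

Let $\nu_E$ be the value for the round containing $v$, and let $X_E$ be the share of pool $i$ held at $v$ by the requests of $E$. Given the past, $X_E$ is a sum of independent $[0,1]$-valued variables. Starts have density at most $h_k/\delta$, so its mean is at most $\nu_E$. Thus the conditional mean of $e^{X_E}$ is at most $e^{2\nu_E}$. Successive conditioning gives $\mathbb E\exp(L_i(v)-2\sum_E\nu_E)\le1$, and therefore
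$$\Pr\Big[L_i(v)>2\sum_E\nu_E+2\ln Q\Big]\le Q^{-2}. \tag{11}$$

To bound $\sum_E\nu_E$, divide the epochs into three groups by the round $k$ that contains $v$. In the last two groups we select earlier rounds as *witnesses*.

- If $k\le2R+1$, use $W_j\le w_j\delta/\pi_0$. This group contributes at most $h_{2R+1}Q\le\beta Ke^{3-R}\le1$.
- If $2R+1<k\le H$, the witnesses of $E$ are its rounds contained in $[v-4R\delta,v-2R\delta]$, with $\delta=|E|/(4H)$. For different epochs these intervals have disjoint interiors, and those of longer epochs come first.
- If $k=H+1$, the witnesses of $E$ are its rounds $H-R+1,\dots,H$. They end by the midpoint of $E$, and no shorter epoch containing $v$ starts before that point.

Fix one of the last two groups. Each of its epochs has at least $R-1$ witnesses. By (10), each witness has a value $\nu\ge e^{-2}\nu_E$. The witnesses of the group do not overlap, and those of longer epochs come first. So the price of each witness includes the price and the increment of the previous one. Since prices lie between $\pi_0$ and $Q\pi_0$,
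$$\prod_{\text{witnesses}}(1+Y_i/S)\le Q. \tag{12}$$

Given the past, the variable $Y_i$ of a witness is a sum of independent $[0,1]$-valued variables, and its mean is $\nu$. Hence $\mathbb Ee^{-Y_i/S}\le e^{-\nu/(2S)}$. For $x\ge0$ we have $\frac1{1+x}\le\frac{1+e^{-x}}2$ and $e^{-x/2}\le1-\frac13\min\{x,1\}$. So, conditionally,
$$\mathbb E\,\frac1{1+Y_i/S}\le\exp\Big(-\frac16\min\{\nu/S,1\}\Big).$$
Successive conditioning and (12) give
$$\mathbb E\exp\Big(\frac16\sum_{\text{witnesses}}\min\{\nu/S,1\}\Big)\le Q.$$
If the group has $\sum_E\nu_E\ge e^2S$, the sum over its witnesses is at least $R-1$. This has probability at most $Qe^{-(R-1)/6}\le Q^{-2}$.

Combining the groups with (11), we have $L_i(v)\le2(1+2e^2S)+2\ln Q\le31S$, except with probability $3Q^{-2}$. Take a union bound over the $K\le Q$ pools and use $\Lambda\le Q$. The conditional mean of $\Lambda(v)$ is at most $31S+3\le32S$. ∎

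## Appendix E: Proof of Theorem 4

We release $G\ge16\mu$ batches, one every $4K^p$ time units, starting at time $0$. Put $\Theta=4GK^p$. A batch has $K^2$ jobs, and each job consists of $1/\eta$ phases of size $\eta$. Here $1/\eta$ is an integer with $\eta G^2K^2(K+2)\le1$. Each batch will have exactly $K$ units of work on each pool, which we call its *quota*.

*Offline cost.* Any such batch can be completed in time $4K^p$. Start each job independently and uniformly in $[0,K^p]$, and give it the share $1/K$ of its current pool. It then runs for time $K^p$.

At a fixed time, the probability that a job is on pool $i$ is at most its total work on that pool. So the load $L_i$ has mean at most $1$ and variance at most $1/K$. Therefore
$$\mathbb E\max\{1,L_1,\dots,L_K\}\le1+\Big(\sum_i\operatorname{Var}L_i\Big)^{1/2}\le2.$$
Slow the whole schedule by this maximum at each moment, dividing the shares by the same factor. The result is feasible and has expected length at most $4K^p$. Thus $\mathsf{OPT}\le K^2\Theta$.

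*The adversary.* Since the algorithm is deterministic, we may choose the pool of a phase when the phase begins. Call a released batch *young* while fewer than half of its phases have begun. A young batch has more than $K^2/2$ incomplete jobs, and it has quota left on more than half of the pools.

Let $y(t)$ be the number of young batches. In any nonempty set of young batches, more than half have quota left on some common pool. Choosing such pools greedily gives a set $\mathcal H$ of at most $\log_2(2+2y)$ pools that contains, for every young batch, a pool with quota left.

Recompute $\mathcal H$ whenever a batch arrives, exhausts a quota or stops being young. This happens at most $G(K+2)$ times. Put each new phase of a young batch on a pool of $\mathcal H$ where the batch has quota left. Put all other phases on any pool with quota left.

*Online cost.* Work done for a young batch outside the current $\mathcal H$ belongs to a phase that was in progress at some recomputation. It totals at most $\eta\cdot GK^2\cdot G(K+2)\le1$.

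Inside $\mathcal H$, young batches have at most $K^2y$ jobs. By concavity, they advance at total speed at most
$$s(K^2y)^{1-p}|\mathcal H|^p\le sK^{2-2p}\varphi(y),\qquad \varphi(y)=y^{1-p}\big(\log_2(2+2y)\big)^p.$$
The function $\varphi$ is increasing. It is also concave, being a weighted geometric mean of concave functions.

Competitiveness gives $\int_0^\Theta y\,dt\le2F/K^2\le2\mu\Theta$. The batches still young at time $\Theta$ contribute at least $2K^py(\Theta)^2$ to this integral. Hence $y(\Theta)\le2\sqrt{\mu G}\le G/2$. Every other batch received at least $K^2/2-\eta K^2\ge K^2/4$ work while it was young. By Jensen's inequality,
$$GK^2/8\le1+sK^{2-2p}\,\Theta\,\varphi(2\mu)=1+4sGK^{2-p}\varphi(2\mu).$$
Letting $G\to\infty$ proves the stated inequality, and the claim for $p=1$ follows. For $p=1/\alpha$ we may assume $\mu\le K^{1/(\alpha-1)}$. The logarithm is then $O_\alpha(\log K)$, and $p/(1-p)=1/(\alpha-1)$ gives the claim. ∎

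## Appendix F: Proof of Theorem 5

Let $M=\lceil8(2s)^{1/p}\rceil$, and let $C$ be the least even integer with $C\ge16\mu M^2$. Put $d=\lfloor\log(K/2)/\log C\rfloor$. We show that
$$s\,(\mu M^2)^{1-p}\ge\tfrac5{16}\,d^{\,p}. \tag{13}$$
We may assume $d\ge1$. We describe a random instance, which can be shifted and rescaled in time to meet the conventions of Section II.

*The instance.* For $k=0,\dots,d$, divide $[0,1)$ into *slots* of level $k$ and length $C^{-k}$. For a slot $I$ of level $k\ge1$, let $I^+$ be the slot of level $k-1$ that contains it. There is one *main pool* for each slot of level $d$. Each level $k\ge1$ also has $M$ *gate pools*, which its consecutive slots use cyclically. This takes $C^d+dM\le2C^d\le K$ pools.

For each slot $I=[t,t+\ell)$ of level at least $1$, release $M$ jobs at time $t-\ell$. Each has a first phase of size $\ell$ on the gate of $I$. One of them, chosen uniformly and independently, is *special*. It has a second phase of size $\ell$, whose set $X$ consists of the main pools indexed by slots inside $I^+\setminus I$.

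*Offline cost.* Serve the special job first at the gate, and then the others. The gate is free again after time $M\ell$, when it is next needed. Run the second phase during $I$. The second phases that run together belong to nested slots, so their sets $I^+\setminus I$ are disjoint. Every job of $I$ has flow time at most $M\ell$. Hence $\mathsf{OPT}\le dM^2$.

*Online cost.* Consider the slots $I$ that lie in the first half of $I^+$. Their lengths sum to $d/2$. Each is of at least one of three kinds.

1. *The special job finishes its first phase by the end of $I$.* To finish a first phase within time $2\ell$, a job needs an average share of at least $(2s)^{-1/p}$ of the gate. So at most $M/8$ jobs can do so. Fix the algorithm's random bits and the special jobs of all other slots. Until the special job of $I$ finishes its first phase, the algorithm behaves as it would if $I$ had no special job. Thus this kind has probability at most $1/8$, and these slots have expected total length at most $d/16$.

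2. *The special job is incomplete at the end of $I^+$.* Its flow time is then at least $C|I|/2$. These slots have total length at most $2F/C$.

3. *The whole second phase is executed during $I^+\setminus I$.* All such phases that run at a time $t$ need the main pool whose slot contains $t$. Their total speed is therefore at most $s\,n(t)^{1-p}$, where $n(t)$ is the number of outstanding jobs. By Jensen's inequality on $[0,1)$, these slots have total length at most $sF^{1-p}$.

Taking expectations and using $\mathbb EF\le\mu dM^2$ gives
$$\frac d2\le\frac d{16}+\frac{2\mu dM^2}C+s(\mu dM^2)^{1-p}.$$
The second term on the right is at most $d/8$, so (13) follows.

For $p=1$, (13) gives $d\le16s/5$. Since $\log C=O(\log(2s\mu))$, we get $\log K=O(s\log(2s\mu))$. For $p=1/\alpha$ and $s=1$, we have $M=O_\alpha(1)$, and we may assume $\mu\le(\log K)^{1/(\alpha-1)}$. Then $d=\Omega_\alpha(\log K/\log\log K)$ for large $K$, and (13) gives $\mu=\Omega_\alpha(d^{1/(\alpha-1)})$. ∎
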